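# A Short Proof That Ancestor Edges Characterize the Identifiability of Causal Effects

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of Theorem 1 of **Cost-effectively Identifying Causal Effects When Only Response Variable is Observable** (Wang et al., 2020): all causal effects on the response are identifiable exactly when all ancestor edges are identified. The idea is to walk backward from the response along identified edges. If no unidentified edge is met, both sides of the equivalence are true. If one is met, both are false. Appendix A fixes the notation, and Appendix B recalls the assumptions of Wang et al. (2020). Appendix C contains the proof, a comparison with earlier arguments, and a consequence for interventions.

## Appendix A: Preliminary

In this part, we make the terms of the theorem precise.

Let $G^*$ be the true causal DAG on $X_1,\dots,X_p$ and the response $Y$. We write $\mathrm{Pa}_X[G]$ and $\mathrm{Anc}_X[G]$ for the parents and the ancestors of $X$ in a DAG $G$. Paths of length zero are allowed, so $X\in \mathrm{Anc}_X[G]$.

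Our knowledge is described by a set of *candidates*. This is any set of DAGs that are Markov equivalent to $G^*$, and it must contain $G^*$. For instance, it may consist of the DAGs represented by an essential graph in which further edges have been oriented. The candidates have a common skeleton, and the same distributions factorize over all of them. An edge is *identified* if all candidates orient it in the same way.

Following Wang et al. (2020), an edge of $G^*$ is an *ancestor edge* if one of its endpoints has a directed path to $Y$ that avoids the edge. Equivalently, **the edge has an endpoint in $\mathrm{Anc}_Y[G^*]$**, since a shortest directed path from the pair of endpoints to $Y$ cannot use the edge.

A *back-door path* for $(X,Y)$ is a path from $X$ to $Y$ whose first edge points into $X$. A set of vertices is *back-door admissible* if it blocks all these paths and contains no descendant of $X$. Recall that a set blocks a path without colliders only if it contains an inner vertex of that path.

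An *observational distribution* is a positive density $P$ that factorizes over the candidates. For $X\neq Y$, the causal effect $P_G(Y|do(X=x))$ is obtained from the factorization over $G$ by deleting the factor of $X$, setting $X=x$, and taking the marginal of $Y$. We use the standard formula (Pearl, 2009, Chapter 3)

$$
P_G(Y|do(X=x))=
\begin{cases}
\displaystyle\int P(Y|X=x,\mathrm{Pa}_X[G])\,P(\mathrm{Pa}_X[G])\,\mathrm{d}\mathrm{Pa}_X[G], & X\in\mathrm{Anc}_Y[G],\\[2mm]
P(Y), & X\notin\mathrm{Anc}_Y[G].
\end{cases}
\tag{1}
$$

The effect of $X$ on $Y$ is *identifiable at $P$* if (1) is the same for all candidates. It is *identifiable* if this holds at every observational distribution, which is the usual definition (Perković, 2020). The statement of Wang et al. (2020) can be read in either sense, so we prove both.

## Appendix B: Faithfulness Assumptions

In this part, we recall the two conditions that Wang et al. (2020) impose on the given distribution. They are used only for identifiability at a fixed $P$.

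**Definition 1** (Minimal parental back-door admissible set (MPS))**.** An MPS for $(X,Y)$ in $G$ is a back-door admissible set $\mathbf M\subseteq\mathrm{Pa}_X[G]$ such that no $W\in\mathbf M$ is d-separated from $Y$ by $\{X\}\cup(\mathbf M\setminus\{W\})$.

**Assumption 1** (Interventional-faithfulness)**.** *If $X\neq Y$ is an ancestor of $Y$ in two candidates $G$ and $H$ that have no MPS for $(X,Y)$ in common, then $P_G(Y|do(X))\neq P_H(Y|do(X))$.*

**Assumption 2** (Ancestors have an effect)**.** *If $X\neq Y$ is an ancestor of $Y$ in a candidate $G$, then $P_G(Y|do(X))\neq P(Y)$.*

The first is implied by their Assumption 1. The second is stated without a number in Appendix A of their supplementary material, and is used in their proof of Theorem 1.

Their assumption presupposes that an MPS exists whenever $X$ is an ancestor of $Y$. For completeness, we check this.

**Analysis.** The set $\mathrm{Pa}_X[G]$ is admissible, so it has an inclusion-minimal admissible subset $\mathbf M$. For each $W\in\mathbf M$, some back-door path is open given $\mathbf M\setminus\{W\}$. As $\mathbf M$ blocks this path, it passes through $W$. Its portion from $W$ to $Y$ avoids $X$, and so stays open when we also condition on $X$. Hence $\mathbf M$ is an MPS.

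## Appendix C: Theoretical Guarantee

Part C.1 proves the theorem and discusses earlier proofs. Part C.2 applies the same argument to interventions in which only $Y$ is observed.

### C.1: proof about ancestor edges

**Theorem 1** (Wang et al., 2020)**.** *Each of the following statements holds if and only if all ancestor edges are identified.*

*(a) The effect of every $X_i$ on $Y$ is identifiable.*

*(b) The effect of every $X_i$ on $Y$ is identifiable at $P$, where $P$ is any fixed observational distribution satisfying Assumptions 1 and 2.*

*Proof.* Let $\mathbf B$ be the set of vertices that have a directed path to $Y$ made of identified edges. Then $Y\in\mathbf B\subseteq\mathrm{Anc}_Y[G]$ for every candidate $G$.

Suppose that every edge with an endpoint in $\mathbf B$ is identified. Then each vertex of $\mathbf B$ has the same parents in all candidates, and these parents lie in $\mathbf B$. Hence $\mathrm{Anc}_Y[G]=\mathbf B$ for every candidate $G$. So all ancestor edges are identified, and (1) does not depend on $G$, which gives (a) and (b).

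Otherwise, some edge $X - Z$ with $Z\in\mathbf B$ is unidentified. It is an ancestor edge, so we must show that (a) and (b) fail. Take two candidates $G$ and $H$ that disagree on it. Both contain the same identified path from $Z$ to $Y$, possibly of length zero:

$$
G:\ \ X\to Z\to\cdots\to Y,
\qquad\qquad
H:\ \ X\leftarrow Z\to\cdots\to Y.
\tag{2}
$$

Since $G$ is acyclic, $X$ is not on the path from $Z$ to $Y$.

*(a) fails.* Let $X$ and $Z$ be jointly normal with means $0$, variances $1$ and correlation $1/2$. Let each later vertex of the path equal its predecessor plus independent $N(0,1)$ noise, and let all other variables be independent $N(0,1)$. Generating $X$ before $Z$ makes this a causal model on $G$, and generating $Z$ before $X$ makes it one on $H$. The observational distribution is the same, but $\mathbb E(Y|do(X=x))$ is $x/2$ in the first model and $0$ in the second.

*(b) fails.* If $X\notin\mathrm{Anc}_Y[H]$, the effects in $G$ and $H$ differ by (1) and Assumption 2. If $X\in\mathrm{Anc}_Y[H]$, every MPS in $H$ blocks the back-door path in (2), and so contains one of its inner vertices. That vertex is a descendant of $X$ in $G$, so the set is not an MPS in $G$. The effects then differ by Assumption 1. □

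**Remark.** Part (a) remains true if only faithful distributions are allowed. In a linear Gaussian model on $G$, the slopes of $\mathbb E_G(Y|do(X=x))$ and $\mathbb E_H(Y|do(X=x))$ are, by (1), regression coefficients or zero. They are therefore rational functions of the edge coefficients and noise variances. They differ at the parameter point constructed above, so they differ at almost every point. Almost every point is also faithful to $G$ (Spirtes et al., 2000, Theorem 3.2).

We now compare this proof with earlier ones. Wang et al. (2020) obtain sufficiency by back-door adjustment, as we do, and the idea of comparing MPSs is also theirs. For necessity, they take an arbitrary unidentified ancestor edge and distinguish whether one or both of its endpoints reach $Y$. They then reverse the edge while treating the paths to $Y$ as fixed. That argument is brief but needs a further step, because those paths may be unidentified too.

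For example, take the complete graph on $X_1,X_2,Y$ in which only $Y\to X_2$ is known, and let the true order be $X_1,Y,X_2$. The ancestor edge $X_1\to X_2$ is unidentified, and only $X_1$ reaches $Y$. Their argument concludes that the effect of $X_2$ is undetermined, although $X_2$ has no effect on $Y$ in any candidate. Our proof finds $\mathbf B=\{Y\}$ and selects the edge $X_1 - Y$. Choosing an edge that meets $\mathbf B$ removes both this difficulty and the need to ask which endpoints reach $Y$ once the edge is deleted.

The closest other work is by Perković (2020, Proposition 3.2 and Theorem 3.6). She shows that an effect is identifiable in a maximally oriented partially directed acyclic graph exactly when no proper possibly causal path from the treatments to the response starts with an undirected edge. Guo & Perković (2021, Theorem 2 and Corollary 8) branch on the first edge of a shortest such path, and show that the resulting classes of DAGs share no adjustment set. The use of two Gaussian models supported on one path is borrowed from this line of work.

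Those results treat one prescribed effect, a problem we do not address. Their paths may contain many undirected edges, so the theory of Meek's orientation rules is needed to control how the edges can be oriented together. In Theorem 1 we are free to choose the treatment, and we choose it so that the path has exactly one unidentified edge. The two DAGs in (2) then exist by definition. As a result, the proof needs no orientation rules, chain components or possibly causal paths, and it applies to every set of candidates.

### C.2: proof about response-only interventions

In this part, we show which edges are oriented by an intervention that reveals only the distribution of $Y$.

**Corollary 2.** *Let $P$ satisfy Assumptions 1 and 2, and let $\mathcal L$ be a path from $X\neq Y$ to $Y$ that has no collider in any candidate. Then two candidates with the same effect of $X$ on $Y$ orient the first edge of $\mathcal L$ in the same way.*

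*Proof.* If they disagree, then $\mathcal L$ is a directed path in one of them and a back-door path without colliders in the other. These are the only properties of (2) used to show that (b) fails, so the effects differ. □

As long as some ancestor edge is unidentified, (2) supplies such a path. Intervening on its first vertex, and discarding the candidates that predict the wrong effect, therefore identifies a new ancestor edge. Repeating this step identifies all ancestor edges, and hence all effects on $Y$.

Corollary 2 also gives Lemma 1 in the supplementary material of Wang et al. (2020). There, $X$ lies in a chain component $C$ that does not contain $Y$. The path $\mathcal L$ is a shortest undirected path from $X$ to another vertex $Z\in C$, followed by a directed path from $Z$ to $Y$ that does not return to $C$. The first portion has no chord, so a collider inside it would be a v-structure, whose edges would already be oriented in the essential graph. From $Z$ onward, every edge points toward $Y$. Thus $\mathcal L$ has no collider in any candidate, and intervening on $X$ identifies its first edge.

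## References

Guo, F. R. and Perković, E. Minimal enumeration of all possible total effects in a Markov equivalence class. In *Proceedings of the 24th International Conference on Artificial Intelligence and Statistics*, 2021. arXiv:2010.08611.

Pearl, J. *Causality*. Cambridge University Press, 2nd edition, 2009.

Perković, E. Identifying causal effects in maximally oriented partially directed acyclic graphs. In *Proceedings of the 36th Conference on Uncertainty in Artificial Intelligence*, PMLR 124, 2020. arXiv:1910.02997.

Spirtes, P., Glymour, C., and Scheines, R. *Causation, Prediction, and Search*. MIT Press, 2nd edition, 2000.

Wang, T.-Z., Wu, X.-Z., Huang, S.-J., and Zhou, Z.-H. Cost-effectively identifying causal effects when only response variable is observable. In *Proceedings of the 37th International Conference on Machine Learning*, PMLR 119:10060–10069, 2020. With supplementary material.
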